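# Monotone Boosting Accelerates DCA Superpolynomially in Strongly Regularized, High-Resolution Cauchy Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved boosted DC algorithm (IBDCA) of Li, Qi and Zeng adds a monotone line search to the DC algorithm (DCA) when the first DC component is non-smooth. It was observed to be faster than DCA in Cauchy noise removal, but its convergence theory does not explain this. We prove a superpolynomial separation on that problem, with isotropic total variation, random Cauchy noise and the noisy image as the initial point. Let $\varepsilon$ be a small target for the truncated mean squared error, and let the regularization weight be $\varepsilon^{-\delta}$ with $0<\delta<1$. Suppose that the resolution and the reciprocal of the clean image's total variation per pixel exceed a quasi-polynomial function of $1/\varepsilon$. Then, with high probability, IBDCA with an explicit sequence of trial steps reaches error $\varepsilon$ in $O_\delta(\log^2(1/\varepsilon))$ iterations and never backtracks. DCA, and every boosted variant with steps bounded by a constant, needs $\Omega(\varepsilon^{-(1-\delta)})$ iterations to reach either the same error or the same objective value. A separation persists for weights as small as $\exp((\log\log(1/\varepsilon))^5)$. The main tool is a confinement inequality for the discrete isotropic total variation.

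## 1 Introduction

We study the difference of convex (DC) problem

$$
\min_{x\in\mathbb R^m}\ \phi(x):=\lambda\,TV(x)+\sum_i\ell(x_i-f_i)=g(x)-h(x),\qquad \ell(s)=\tfrac12\log(1+s^2),\tag{1}
$$

where $f=u^*+v$ is an image with $m=N^2$ pixels corrupted by Cauchy noise, and

$$
g(x)=\lambda\,TV(x)+\tfrac\kappa2\|x\|^2,\qquad h(x)=\tfrac\kappa2\|x\|^2-\sum_i\ell(x_i-f_i).
$$

This is the model of [7, 8] with the decomposition used in [1], written in units of the noise scale.

The DC algorithm (DCA) [2] linearizes $h$ at $x^k$ and minimizes the resulting convex function to obtain $y^k$. Boosted methods then move further along $d^k=y^k-x^k$, a direction that goes back to Fukushima and Mine [3]. They were developed for smooth $g$ in [4, 5], and for non-smooth $g$ with a non-monotone search in [6]. Li, Qi and Zeng [1] introduced IBDCA, which remains monotone for non-smooth $g$ by falling back on the DCA step. On problem (1) they reported that it needs about three to four times fewer iterations than DCA.

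The available theory does not account for such gains. The Kurdyka–Łojasiewicz rates in [1] have the same order with and without boosting. Abbaszadehpeivasti, de Klerk and Taylor [9] proved that boosting improves the worst-case bound of DCA by a constant factor when both components are smooth and strongly convex. For gradient descent on smooth functions, long steps give polynomial improvements in the convex case [10] and under a Lipschitz Hessian [11, 12]. These results do not apply to (1). One long step can of course replace many short ones in a specially built example. The question is whether a single scalar step, subject to a monotonicity test, can serve all the pixels of a typical noisy image at once.

We show that it can. Accuracy is measured by

$$
\operatorname{err}(x)=\frac1m\sum_i\min\{(x_i-u_i^*)^2,1\}.
$$

Up to a factor depending on the gray-level range, this bounds the mean squared error of the image clipped to that range. Let $\lambda=\varepsilon^{-\delta}$ and $x^0=f$, and suppose that $N$ and $m/TV(u^*)$ are at least $\exp(C_\delta\log^4(1/\varepsilon))$. For small $\varepsilon$, Theorem 9 gives the following counts with probability at least $1-\varepsilon$.

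| Method | Iterations to reach $\operatorname{err}\le\varepsilon$ |
|---|---|
| DCA | $\Omega(\varepsilon^{-(1-\delta)})$ |
| Any boosting with steps at most $\bar t$, monotone or not | $\Omega(\varepsilon^{-(1-\delta)}/\bar t\,)$ |
| IBDCA with the trial steps of Section 3 | $O_\delta(\log^2(1/\varepsilon))$ |

The same lower bounds hold for reaching the objective value attained by IBDCA. To our knowledge, this is the first superpolynomial separation between DCA and its boosted version on an imaging model with random data. The result is asymptotic: its constants are very large, and it does not cover the numerical parameter values of [1].

The mechanism is as follows. DCA lowers each outlier at a bounded speed, so a fraction of order at least $1/(\lambda k)$ of the pixels is still wrong after $k$ steps. A long step lowers the tall outliers quickly but makes the short ones overshoot. Geometrically decreasing steps remove the overshoot, as in Goffin's analysis of the subgradient method [13]. Because the Cauchy tail is heavy, enough tall outliers remain to pay for the overshoot in the monotonicity test.

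The main difficulty is that an overshooting cluster of outliers could disturb its neighbors, which later steps would amplify in turn. We prove that every cluster lies in a small union of triangles which confines this disturbance. Enclosing errors in triangles and merging them over several scales are ideas from the work of Toom [14] and Gács [15] on cellular automata. The inequality that makes them work for total variation appears to be new.

Section 2 collects the preliminaries and assumptions, and Section 3 states the algorithm. The confinement inequality is proved in Section 4. Section 5 describes the iterates on a noisy image, Section 6 proves the complexity bounds, and Section 7 concludes.

## 2 Preliminaries

Images are functions on $\Omega=\{1,\dots,N\}^2$ or on $\mathbb Z^2$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_A$ for its restriction to a set $A$ of pixels. Distances between pixels are taken in the maximum norm. The letter $C$ denotes absolute constants.

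### 2.1 Basic facts on total variation and random fields

Following [16], let

$$
\nabla x(i)=\big(x_{i+(1,0)}-x_i,\ x_{i+(0,1)}-x_i\big),\qquad TV_A(x)=\sum_{i\in A}|\nabla x(i)|,
$$

where $|\cdot|$ is the Euclidean length. On $\Omega$, differences that leave the grid are set to zero. We write $TV$ for the sum over all pixels.

The *stencil* based at $i$ is $\{i,\ i+(1,0),\ i+(0,1)\}$. For a set $K$, let $T_K(x)$ be the sum of $|\nabla x|$ over the stencils that meet $K$.

**Proposition 1.** *The following hold.*

1. *The indicator of an interior pixel has total variation $2+\sqrt2$, and $TV(x)\le(2+\sqrt2)\|x\|_1$ for all $x$.*
2. *If $x$ is finitely supported on $\mathbb Z^2$, then $2\|x\|\le TV(x)$.*
3. *If $B$ is a square and $\bar x_B$ is the mean of $x$ on $B$, then $\|x-\bar x_B\|_B\le C\,TV_B(x)$.*

*Proof.* The first assertion is a direct computation. For the second, $2|x_i|$ is at most the variation of $x$ along the row of $i$, and also along its column. Multiply these two bounds and sum over $i$. The third is the planar Sobolev–Poincaré inequality for functions of bounded variation [17, §5.6], applied to the piecewise constant extension of $x$. ∎

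For an integer $r\ge1$, a random field $\xi$ is *$r$-local* if each $\xi_i$ is a function of the independent noise values within distance $r$ of $i$. Its entries split into at most $9r^2$ classes of independent variables. Janson's form of Hoeffding's inequality therefore gives the following.

**Proposition 2** ([18, Theorem 2.1]). *If $\xi$ is $r$-local and centered, and $|\xi_i|\le b$ for all $i$, then for every set $A$ of pixels,*

$$
\mathbb P\Big(\Big|\sum_{i\in A}\xi_i\Big|>s\Big)\le2\exp\Big(-\frac{s^2}{18r^2b^2|A|}\Big).
$$

### 2.2 Assumptions

Given $\varepsilon$ and $\lambda$, put

$$
\Lambda=\log\frac1\varepsilon,\qquad \nu=2+\frac{\Lambda}{\log\lambda},\qquad P=\big\lceil e^{C_0\log^2\nu}\big\rceil,\qquad J=\lceil P\Lambda^4\rceil,\tag{2}
$$

where $C_0$ is an absolute constant fixed in Section 5.

**Assumption 1.** The image $u^*$ is deterministic, and the $v_i$ are independent standard Cauchy variables.

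**Assumption 2.** The constant $\kappa>1$ is fixed, and $\exp((\log\Lambda)^5)\le\lambda\le1/\varepsilon$.

**Assumption 3.** We have $N\ge e^J$ and $TV(u^*)\le e^{-J}m$.

**Remark 1.** If $u^*$ consists of the pixel averages of a fixed function of bounded variation on the unit square, then $TV(u^*)=O(N)$. Assumption 3 then holds at every sufficiently high resolution. In terms of the parameters $\gamma,\mu,c$ of [1], we have $\lambda=\gamma/\mu$ and $\kappa=c\gamma^2/\mu$. Thus $\kappa>1$ is the strong convexity condition used there.

Throughout, $\varepsilon$ is sufficiently small in terms of $\kappa$. The notation $o(\cdot)$ refers to $\varepsilon\to0$, uniformly under these assumptions. We set $a=\lambda/\kappa$ and $\psi=\ell'$. The function $\psi$ is odd and $1$-Lipschitz, and $|\psi|\le1/2$.

## 3 IBDCA with Cyclic Trial Steps

### 3.1 The algorithm

For problem (1), the DCA subproblem at $x$ has the solution

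$$
\mathcal D(x)=\operatorname{prox}_{aTV}\big(x-\psi(x-f)/\kappa\big).
$$

> **Algorithm 1** (IBDCA, [1]). Fix $0<\alpha\le\kappa/2$, $0<\beta<1$ and trial steps $t_k\ge1$. Set $x^0=f$. For $k=0,1,\dots$:
>
> 1. Compute $y^k=\mathcal D(x^k)$ and $d^k=y^k-x^k$.
> 2. Starting from $t=t_k$, replace $t$ by $\beta t$ until either $t\le1$ or
> $$\phi(x^k+td^k)\le\phi(x^k)-\alpha t\|d^k\|^2\quad\text{and}\quad\phi(x^k+td^k)\le\phi(y^k).\tag{3}$$
> 3. Set $x^{k+1}=x^k+\max\{t,1\}\,d^k$.

Only the choice of trial steps is new. They are arranged in cycles.

> **Trial steps.** The first cycle consists of $16P$ steps equal to $1$. At the end of a cycle, let $S$ be the sum of all trial steps so far. If $aS\ge1/\varepsilon$, stop. Otherwise, let $p$ be the largest integer with $16P2^p\le S$. The next cycle is
> $$\underbrace{2^p,\dots,2^p}_{P},\ \underbrace{2^{p-1},\dots,2^{p-1}}_{P},\ \dots,\ \underbrace{1,\dots,1}_{P}.$$

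We write $k_*$ for the total number of steps and $S_k=\sum_{j<k}t_j$. The trial steps do not depend on the image, the noise or the resolution.

### 3.2 Basic properties

**Proposition 3.** *The following hold.*

1. *The map $\mathcal D$ is $2$-Lipschitz. For $d=\mathcal D(x)-x$ we have $\|d\|_\infty\le5a$ and $\phi(\mathcal D(x))\le\phi(x)-\frac\kappa2\|d\|^2$.*
2. *Each cycle after the first multiplies $S$ by a factor in $[33/32,\,9/8]$. Each trial step $t>1$ is followed within its cycle by steps of total length at least $Pt/2$.*
3. *All trial steps are at most $1/\varepsilon$, and $k_*\le70P\Lambda^2$.*

*Proof.* The proximal map is nonexpansive. By Proposition 1, subgradients of $TV$ have entries of size at most $4$. The descent inequality follows from the $\kappa$-strong convexity of $g$ and the convexity of $h$. This proves the first assertion.

The steps of a later cycle sum to $P(2^{p+1}-1)\in[S/32,S/8]$, and each $t>1$ is followed by $P$ copies of $t/2$. Such a cycle starts only if $S<1/(a\varepsilon)\le1/\varepsilon$. Hence there are at most $34\Lambda$ of them, each with at most $2P\Lambda$ steps. ∎

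## 4 A Confinement Inequality for Isotropic Total Variation

This section is deterministic and takes place on $\mathbb Z^2$. We look for sets $K$ such that a function vanishing on $K$ and far from $K$ has more variation away from $K$ than on the stencils meeting $K$.

### 4.1 One triangle

For a pixel $i=(i_1,i_2)$ put $i_3=-i_1-i_2$. A *triangle* is a set

$$
\Delta=\{i:\ i_l\le o_l,\ l=1,2,3\}
$$

with integers $o_l$ and *size* $D=o_1+o_2+o_3+1\ge1$. A single pixel is a triangle of size $1$.

The *level* of a pixel is $\rho(i)=\max_l(i_l-o_l)$. For $n\ge0$, the set $\{\rho\le n\}$ is a triangle of size $D+3n$. Every pixel of level $n+1$ lies within distance $2$ of this set, and $\rho$ is $2$-Lipschitz. Hence

$$
\rho(i)/2\le\operatorname{dist}(i,\Delta)\le2\rho(i)\qquad(i\notin\Delta).\tag{4}
$$

In these three coordinates, the stencil based at $i$ is $\{j+E_1,j+E_2,j+E_3\}$, where $j=(i_1,i_2,i_3-1)$ and the $E_l$ are the unit vectors. Define its level as $\max_l(j_l-o_l)$. If this level is $n$, the vertex $j+E_l$ has level $n+1$ when $j_l-o_l=n$, and level $n$ otherwise. A stencil meets $\Delta$ exactly when its level is at most $0$.

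For $n\ge1$, *side $l$ of level $n$* is the segment of $D+3n$ pixels of level $n$ with $i_l-o_l=n$. For a function $e$ we use three quantities:

- $b_n(e)$ is the sum of $|e|$ over the three sides of level $n$, with endpoints omitted and with weights $1,1,\sqrt2$ on sides $1,2,3$.
- $\hat e_n$ is the maximum of $|e|$ over the pixels of level $n$.
- $V_n(e)$ is the sum of $|\nabla e|$ over the stencils of level $n$.

Suppose that the vertex $j+E_l$ of a stencil of level $n$ has level $n+1$. Then it lies on side $l$, is not an endpoint, and determines the stencil. Its indicator has gradient of length $1$, $1$ or $\sqrt2$ on that stencil, for $l=1,2,3$ respectively. Therefore

$$
V_n\big(e\mathbf 1_{\{\rho=n+1\}}\big)\le b_{n+1}(e)\qquad(n\ge0).\tag{5}
$$

Fix $\omega=10^{-6}$ and an integer $r\ge D$. For $n\ge1$ define

$$
\tau_n=\frac n{D+n},\qquad \eta_n=\min\{1,(D/n)^\omega\}\cdot\min\{1,(2-n/r)_+\},\qquad\sigma_n=\tau_n^2\eta_n.
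$$

For $n\le0$ put $\eta_n=1$ and $\tau_n=\sigma_n=0$. We regard these sequences as functions of a pixel through its level.

**Proposition 4.** *Let $e\ge0$ vanish on $\Delta$. Let the finite set $U$ contain the base points of all stencils of level at most $2r$. Then*

$$
b_1(e)+T_\Delta(e)+TV_U((1-\eta)e)+\frac\omega2TV_U(\sigma e)\le TV_U(e)+\frac6r\Big(\frac Dr\Big)^{\omega}\sum_{r<\rho(i)\le2r}e_i.\tag{6}
$$

*Proof.* We first show that, for $n\ge1$ and $0\le\theta\le1$,

$$
b_n-b_{n+1}+\frac\theta{\sqrt2}\,\hat e_n\le\sqrt{1+\theta^2}\;V_n.\tag{7}
$$

Two consecutive pixels on side $l$ of level $n$ belong to a stencil of level $n$. Its third vertex lies on side $l$ of level $n+1$ and is not an endpoint. All these stencils are distinct, and so are their third vertices.

On such a stencil, based at $i$, write $|\nabla e|^2=X^2+X'^2$ as follows. On side $1$ take

$$
X=e_i-e_{i+(1,0)},\qquad X'=|e_{i+(0,1)}-e_i|,
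$$

and treat side $2$ symmetrically. On side $3$ take

$$
X=\frac{e_{i+(1,0)}+e_{i+(0,1)}-2e_i}{\sqrt2},\qquad X'=\frac{|e_{i+(1,0)}-e_{i+(0,1)}|}{\sqrt2}.
$$

Since $e\ge0$, the sum of $X$ along a side is at least that side's contribution to $b_n-b_{n+1}$, plus $e_{\rm end}/\sqrt2$, where $e_{\rm end}$ is the value at one endpoint. The sum of $X'$ is at least $(\max_{\rm side}e-e_{\rm end})/\sqrt2$. Summing $X+\theta X'\le\sqrt{1+\theta^2}\,|\nabla e|$ proves (7).

Next put $\mu_n=r^{-1}(D/r)^\omega\mathbf 1_{\{r<n\le2r\}}$. For $n>D$ we have

$$
\Big(\frac n{n-1}\Big)^\omega-1\le\frac{2\omega}n\le\frac{8\omega\tau_n}{D+n},
$$

and for all $n\ge1$ we have $\tau_n-\tau_{n-1}\le1/(D+n)$. Hence

$$
0\le\eta_{n-1}-\eta_n\le\frac{8\omega\eta_n\tau_n}{D+n}+\mu_n,\qquad|\sigma_n-\sigma_{n-1}|\le\frac{3\eta_n\tau_n}{D+n}+\mu_n.
$$

Set $Z=\sum\eta_n\tau_n\hat e_n$ and $Y=\sum\mu_nb_n$, where all sums run over $n\ge1$. Since $b_n\le12(D+n)\hat e_n$,

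$$
\sum(\eta_{n-1}-\eta_n)b_n\le96\omega Z+Y,\qquad\sum|\sigma_n-\sigma_{n-1}|b_n\le36Z+Y.
$$

Apply (7) with $\theta=\sqrt\omega\,\tau_n$ and multiply it by $\eta_n-\omega\sigma_n$. This weight equals $1$ at $n=0$ and satisfies $(\eta_n-\omega\sigma_n)\sqrt{1+\omega\tau_n^2}\le\eta_n-\omega\sigma_n/2$. Summation by parts gives

$$
b_1+\frac{\sqrt\omega}2Z\le\sum\Big(\eta_n-\frac\omega2\sigma_n\Big)V_n+132\omega Z+2Y.
$$

Now count in $V_n$ only the stencils based in $U$, which changes nothing for $n\le2r$. By (5),

$$
TV_U((1-\eta)e)\le\sum(1-\eta_n)V_n+96\omega Z+Y,
$$

$$
\frac\omega2TV_U(\sigma e)\le\frac\omega2\sum\sigma_nV_n+18\omega Z+Y.
$$

Add the last three inequalities. The terms in $Z$ can be dropped because $246\omega\le\sqrt\omega/2$. Finally, $\sum_{n\ge1}V_n=TV_U(e)-T_\Delta(e)$, and $4Y$ is at most the last term of (6). ∎

### 4.2 Arbitrary finite sets

**Theorem 5.** *There is an absolute constant $C_1$ with the following property. Put $M(s)=\exp(C_1\log^2(2s))$. Every set $G$ of $s\ge1$ pixels is contained in a set $K$ of at most $M(s)$ pixels, all within distance $M(s)$ of $G$, such that*

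$$
\Big(2+\frac1{M(s)}\Big)T_K(e)\le TV_U(e)+\frac{M(s)}R\|e\|_U\tag{8}
$$

*for every integer $R\ge M(s)$ and every $e$ vanishing on $K$. Here $U$ is the $R$-neighborhood of $G$. If $s=1$, we can take $K=G$.*

We call $K$ a *hull* of $G$.

*Proof.* Let $\Gamma=\lceil(C_2s^3)^{1/\omega}\rceil$, where $C_2$ is a large absolute constant.

*Construction.* Start with the points of $G$ as triangles. Suppose that two triangles, of sizes $D'\le D$, are at distance less than $\max\{10\Gamma D',D/s\}$. By (4), both lie in a triangle of size at most $(1+6/s)D+66\Gamma D'$. Replace them by this triangle, and repeat while possible.

Let $A$ be the least integer with $2^A\ge1+66\Gamma$. For $n'\le n$ we have $(n+n')^A\ge n^A+(2^A-1)n'^A$. By induction, a triangle formed from $n$ points has size at most $(1+6/s)^nn^A$. We end with triangles $\Delta_1,\dots,\Delta_p$ of sizes

$$
D_1\le\dots\le D_p\le e^6s^A\le\exp(C\log^2(2s)),
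$$

which satisfy

$$
\operatorname{dist}(\Delta_j,\Delta_l)\ge\max\{10\Gamma D_j,\ D_l/s\}\qquad(j<l).
$$

Let $K$ be their union. Define $\rho^j,\tau^j,\eta^j,\sigma^j,b_1^j$ for $\Delta_j$ with $r=r_j:=\Gamma D_j$. If $l>j$, then (4) and the separation give

$$
\rho^l\ge2\quad\text{and}\quad\tau^l\ge\frac1{5s}\qquad\text{on }\{\rho^j\le2r_j+1\}.\tag{9}
$$

For large $C_1$, the set $\{\rho^j\le2r_j+1\}$ lies in a square $B_j\subset U$ of radius $R$ centered at a point of $G$.

*Removing the triangles in order.* Put

$$
e^1=|e|,\qquad e^{j+1}=(1-\eta^j)e^j,\qquad F=e^{p+1}+\sum_j\sigma^je^j.
$$

Then $e^j=e^{p+1}+\sum_{l\ge j}\eta^le^l$, and in particular $0\le F\le|e|$. By (9), $e^j=|e|$ on $\{\rho^j\le1\}$. Also by (9), $e^j\le25s^2F$ on the set $A_j=\{r_j<\rho^j\le2r_j\}$, where $\tau^j\ge1/2$.

Apply Proposition 4 to each pair $(\Delta_j,e^j)$ and add the inequalities. With $b=\sum_jb_1^j(e)$, this gives

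$$
b+\frac\omega2TV_U(F)\le TV_U(|e|)-T_K(|e|)+150s^2\Gamma^{-\omega}\sum_j\frac1{r_j}\sum_{i\in A_j}F_i.
$$

Taking absolute values does not increase $|\nabla e|$ on any stencil. Thus $TV_U(|e|)-T_K(|e|)\le TV_U(e)-T_K(e)$. Since $|A_j|\le49r_j^2$, Proposition 1(3) on $B_j$ gives

$$
\frac1{r_j}\sum_{i\in A_j}F_i\le C\,TV_U(F)+\frac{49r_j}R\|e\|_U.
$$

For large $C_2$ we conclude that

$$
b+\frac\omega4TV_U(F)\le TV_U(e)-T_K(e)+\frac{Cr_p}R\|e\|_U.\tag{10}
$$

By (5), $T_K(e)\le b$. Each pixel counted in $b$ shares a stencil with a pixel of $K$, where $F=0$. At the counted pixel we have $F\ge|e|/(D_p+1)^2$. Hence $b\le C(D_p+1)^2\,TV_U(F)$. Substituting these two bounds in (10) proves (8) for large $C_1$. ∎

## 5 The Iterates on a Noisy Image

Fix $C_0$ in (2) so that $P\ge120\,M(\lceil16\nu\rceil)$ for all $\nu\ge3$. Put

$$
M=M(J),\qquad R=\lfloor\lambda^{1/10}\rfloor.
$$

We have $\log J=O(\log^2\Lambda)$ and $\log M=O(\log^4\Lambda)$. By Assumption 2,

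$$
P,\ J,\ M=\lambda^{o(1)}.\tag{11}
$$

### 5.1 A comparison sequence

Call a pixel $i$ an *outlier* if $|v_i|>\sqrt\lambda$. Link two outliers if their distance is at most $4R$, and call the connected components *groups*.

Counting spanning trees shows that at most $(324R^2)^s$ linked sets of $s+1$ pixels contain a given pixel. Since $\mathbb P(|v_i|>b)\le1/b$, we obtain for $b\ge\sqrt\lambda$

$$
\mathbb P\big(|v_i|>b\text{ and the group of }i\text{ has more than }s\text{ points}\big)\le b^{-1}\lambda^{-s/4}.\tag{12}
$$

For a group $G$, let $B_G$ and $Q_G$ be the squares of radii $R$ and $5JR$ about its lexicographically first point. Call $G$ *good* if $|G|\le J$ and $Q_G\subset\Omega$. Give each good group a hull $K_G$, chosen as a function of the set $G$ alone. The $R$-neighborhoods of distinct groups are disjoint, and no stencil meets two of them.

Outliers outside the good groups are called *frozen*. Each frozen pixel belongs to a group with more than $J$ points or lies within $9JR$ of the boundary. Their number $n_{\rm fr}$ therefore satisfies

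$$
\mathbb E\,n_{\rm fr}\le m\lambda^{-J/4}+CJRN\le Cme^{-J/2}.\tag{13}
$$

We now define an approximation $w^k$ of $x^k-u^*$. Put $w^0=v$ and

$$
q^k=w^k-\psi(w^k-v)/\kappa,\qquad w^{k+1}=w^k+t_k(z^k-w^k),
$$

where $z^k$ is defined as follows:

- On each hull $K_G$, it is the minimizer $z^k_G$ of $aTV(z)+\frac12\|z-q^k\|_{K_G}^2$ among functions supported on $K_G$.
- On frozen pixels, $z^k=v$.
- On all other pixels, $z^k=0$.

Since $t_0=1$, for $k\ge1$ the image $w^k$ vanishes off the hulls and the frozen pixels. Different hulls evolve without interacting. All these fields are $10JR$-local, and they are odd functions of $v$.

The next estimate lets the total variation absorb a local random field. It uses the usual dyadic decomposition; see [19, 20] for sharper bounds in the case of independent Gaussian noise.

**Proposition 6.** *Let $\xi$ be centered and $r$-local, with $|\xi_i|\le b$ for all $i$. There is a random variable $Y\ge0$ with $\mathbb EY^2\le Cb^2r^2Jme^{-J/2}$ such that*

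$$
|\langle\xi,e\rangle|\le CbrJ^{3/2}\,TV(e)+Y\|e\|\qquad\text{for all }e\in\mathbb R^\Omega.
$$

*Proof.* Let $L$ be a power of two in $[e^{J/2}/2,\,e^{J/2}]$. Tile $\Omega$ by $L\times L$ cells, leaving at most $2LN\le2me^{-J/2}$ pixels uncovered. Call a cell *regular* if each of its dyadic subsquares $Q$ satisfies

$$
\Big|\sum_Q\xi_i\Big|\le9br\sqrt J\,\operatorname{side}(Q).
$$

By Proposition 2, a cell is irregular with probability at most $4L^2e^{-9J/2}\le4e^{-3J}$.

In a cell $Q_0$, write $Q^+$ for the dyadic parent of $Q$. Then

$$
\sum_{Q_0}\xi_ie_i=\bar e_{Q_0}\sum_{Q_0}\xi_i+\sum_{Q\subsetneq Q_0}(\bar e_Q-\bar e_{Q^+})\sum_Q\xi_i.
$$

Proposition 1(3) gives $|\bar e_Q-\bar e_{Q^+}|\le C\,TV_{Q^+}(e)/\operatorname{side}(Q)$, and there are at most $J$ scales. A regular cell thus contributes at most

$$
9br\sqrt J\,\|e\|_{Q_0}+CbrJ^{3/2}\,TV_{Q_0}(e).
$$

If $n'$ pixels lie outside the regular cells, we may take $Y=9br\sqrt{Jm}/L+b\sqrt{n'}$. ∎

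Let $\tilde x^k$ be the sequence that takes every trial step without testing it:

$$
\tilde x^0=f,\qquad\tilde x^{k+1}=\tilde x^k+t_k(\mathcal D(\tilde x^k)-\tilde x^k).
$$

**Proposition 7.** *With probability at least $1-e^{-J/8}$, for all $k\le k_*$,*

$$
\|\tilde x^k-u^*-w^k\|+\|\mathcal D(\tilde x^k)-u^*-z^k\|\le e^{-J/10}\sqrt m.
$$

*Proof.* Fix $k$ and omit it from the notation. We first prove that

$$
a\,[TV(z+e)-TV(z)]+\langle z-q,e\rangle\ge-Y'\|e\|\qquad\text{for all }e\in\mathbb R^\Omega,\tag{14}
$$

for a random variable $Y'$ with $\mathbb EY'^2\le Ca^2me^{-J/2}$.

Given $e$, let $c_G$ be its mean on $B_G\setminus K_G$. Let $e'$ equal $c_G$ on each hull $K_G$, and equal $e$ elsewhere. Then $c_G$ is also the mean of $e'$ on $B_G$. Since $|K_G|\le|B_G|/2$, we have $\|e'\|\le2\|e\|$.

There are three kinds of stencil:

- If it meets $K_G$, then $|\nabla(z+e)|\ge|\nabla(z_G+(e-e')\mathbf 1_{K_G})|-|\nabla e'|$.
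- If it contains a frozen pixel, then $|\nabla(z+e)|\ge|\nabla z|+|\nabla e'|-2|\nabla e|$.
- Otherwise, $\nabla z=0$ and $|\nabla(z+e)|=|\nabla e'|$.

Sum these relations and use the optimality of each $z_G$ in the direction $(e-e')\mathbf 1_{K_G}$. The left side of (14) is then at least

$$
\langle z-q,e'\rangle+a\Big[TV(e')-2\sum_GT_{K_G}(e')\Big]-Ca\sqrt{n_{\rm fr}}\,\|e\|.\tag{15}
$$

We apply Theorem 5 to $e'-c_G$ for each good group. Proposition 1(3) gives $\|e'-c_G\|_{Q_G}\le CJ\,TV_{Q_G}(e')$, and each pixel lies in at most $CJ^2$ of the squares $Q_G$. Using (11),

$$
\Big(2+\frac1M\Big)\sum_GT_{K_G}(e')\le\Big(1+\frac{CMJ^3}R\Big)TV(e')\le\Big(1+\frac1{8M}\Big)TV(e').
$$

The bracket in (15) is therefore at least $TV(e')/(4M)$.

Next define $\xi$ from $z-q$ by removing its values on each hull $K_G$ and spreading their sum uniformly over $B_G$. By the choice of $c_G$, we have $\langle z-q,e'\rangle=\langle\xi,e'\rangle$. Moreover, $|z-q|\le4a$ on the hulls and $|z-q|\le\sqrt\lambda$ elsewhere. Hence

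$$
|\xi_i|\le\sqrt\lambda+aM/R^2\le2aM/R^2.
$$

The field $\xi$ does not depend on $e$ and is $10JR$-local. It is centered because it is bounded and odd in $v$. In Proposition 6, the coefficient of $TV(e')$ is at most $CaMJ^{5/2}/R\le a/(4M)$, so that term is absorbed by the bracket in (15). Together with (13), this proves (14).

Now write $\mathcal D(u^*+w)=\operatorname{prox}_{aTV}(u^*+q)=u^*+z+e$. The optimality condition of the proximal map, tested at $u^*+z$, and (14) give

$$
\|e\|^2\le a\,[TV(u^*+z)-TV(u^*+z+e)]-\langle z-q,e\rangle\le2aTV(u^*)+Y'\|e\|.
$$

By Assumption 3, the defect $\zeta_k=\|\mathcal D(u^*+w^k)-u^*-z^k\|$ thus satisfies $\mathbb E\zeta_k\le Cae^{-J/4}\sqrt m$.

Let $\epsilon_k=\|\tilde x^k-u^*-w^k\|$, so that $\epsilon_0=0$. By Proposition 3,

$$
\|\mathcal D(\tilde x^k)-u^*-z^k\|\le2\epsilon_k+\zeta_k,\qquad\epsilon_{k+1}\le3t_k(\epsilon_k+\zeta_k).
$$

The total amplification is at most $(3/\varepsilon)^{k_*+1}=\exp(O(P\Lambda^3))=e^{o(J)}$. By Markov's inequality, $\sum_{k\le k_*}\zeta_k\le e^{-J/8+o(J)}\sqrt m$ with probability at least $1-e^{-J/8}$. This proves the claim. ∎

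### 5.2 Removal of the outliers

Call a hull *alive* at step $k$ if $w^k$ does not vanish identically on it. A *singleton* is a good group with one point; its hull is that pixel.

**Proposition 8.** *A hull that is not alive remains so. Moreover, at the end of any cycle, after $k$ steps in total:*

1. *every singleton $i$ satisfies $|w^k_i|\le(|v_i|-3.4\,aS_k)_+$;*
2. *every good group with at most $\lceil16\nu\rceil$ points satisfies $\|w^k\|_{K_G}\le(\|v\|_{K_G}-aS_k/2)_+$.*

*Proof.* Restrict all vectors to a hull with $n\le M$ pixels, and consider a step of length $t$ from $w$ to $w^+$. We can write $z=w-ap$, where $p-\psi(w-v)/\lambda$ is a subgradient at $z$ of the restricted total variation. By Proposition 1 and the homogeneity of $TV$,

$$
\|p\|_\infty\le5,\qquad\langle p,z\rangle\ge TV(z)-\frac{\sqrt n}{2\lambda}\|z\|\ge\|z\|.
$$

Thus $\langle w,z\rangle\ge\|z\|^2+a\|z\|$, which gives $\|z\|\le(\|w\|-a)_+$. This controls steps of length $1$ and shows that $w=0$ is preserved.

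If $\|w\|\ge a$, then $\|p\|\ge1$. Indeed, this follows from $\langle p,z\rangle\ge\|z\|$ when $z\ne0$, and from $w=ap$ when $z=0$. In that case $\langle p,w\rangle\ge\|z\|+a\|p\|\ge\|w\|$, so

$$
\|w^+\|^2\le\|w\|^2-2at\|w\|+25na^2t^2.
$$

Distinguishing whether $\|w\|\ge25nat$ or not, we obtain

$$
\|w^+\|\le\max\{\|w\|-at/2,\ 30\,nat\,\mathbf 1_{\{t>1\}}\}.\tag{16}
$$

For the groups in the second assertion, $n\le P/120$. When (16) is iterated, each term $30nat$ is cancelled by the rest of its cycle, whose steps sum to at least $Pt/2$. This proves the second assertion.

For a singleton, $z$ is the soft thresholding of $q$ at $(2+\sqrt2)a$, and $|q-w|\le1/2$. Since $a$ is large, $|z|\le(|w|-3.4a)_+$ and

$$
|z-w|\le3.42\,a,\qquad(w-z)\operatorname{sign}(w)\ge3.4\,a\ \text{ if }|w|\ge3.42\,a.\tag{17}
$$

Hence $|w^+|\le\max\{|w|-3.4at,\ 7at\,\mathbf 1_{\{t>1\}}\}$, and the same argument proves the first assertion. ∎

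## 6 Iteration Complexity in Cauchy Noise Removal

**Theorem 9.** *For every $\kappa>1$ there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Under Assumptions 1–3, with probability at least $1-\varepsilon$:*

1. *Algorithm 1 accepts every trial step of Section 3, and*
$$\operatorname{err}(x^{k_*})\le\varepsilon,\qquad k_*\le70P\log^2(1/\varepsilon).$$
2. *Let $x$ be obtained from $f$ by steps of the form $x\mapsto x+t(\mathcal D(x)-x)$, with arbitrary lengths $t\ge0$ that may depend on the data. If these lengths sum to at most $\kappa/(500\lambda\varepsilon)$, then*
$$\operatorname{err}(x)>\varepsilon\qquad\text{and}\qquad\phi(x)\ge\phi(x^{k_*})+\tfrac12\lambda m.$$

*Proof.* **Counting the surviving outliers.** Consider the end of a cycle. Let $S$ be the sum of the trial steps so far, and put

$$
H=aS,\qquad n_H=\frac m{2\pi H}.
$$

By (11) and Proposition 3, $a\le H\le\varepsilon^{-2}$. Call a singleton *tall* if $|v_i|>4H$. We claim that, with probability $1-o(\varepsilon)$, the following hold at the end of every cycle:

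- (a) There are $(1+o(1))\,n_H$ tall singletons.
- (b) At most $0.18\,n_H$ other singletons are alive.
- (c) The remaining alive hulls and the frozen pixels contain $o(n_H)$ pixels in total.

We first estimate expectations, using $\mathbb P(|v_i|>b)\sim2/(\pi b)$. By (12), the expected count in (a) is $(1+o(1))n_H$. By Proposition 8, a singleton in (b) has $3.4H<|v_i|\le4H$, and $4/3.4-1<0.177$.

Consider a group counted in (c). By Proposition 8, it either has more than $\lceil16\nu\rceil$ points, or it has at least two points and one of them satisfies $|v_i|>H/(2\sqrt M)\ge\sqrt\lambda$. By (11)–(13), the expected count in (c) is at most

$$
mM\Big(\varepsilon^4+\frac{2\sqrt M}H\lambda^{-1/4}\Big)+Cme^{-J/2}=o(n_H).
$$

Each count is a sum of $10JR$-local indicators. By Proposition 2 and Assumption 3, with probability $1-o(\varepsilon)$ all $O(\Lambda)$ counts are within $\varepsilon^4m=o(n_H)$ of their means. This proves the claim.

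We work on the event where (a)–(c) and the conclusion of Proposition 7 hold. By Chebyshev's inequality and $\mathbb E\ell(v_i)=\log2$, we may also assume that

$$
\sum_i\ell(v_i)\le m,\qquad\#\Big\{i:|v_i|>1+\frac1{100\varepsilon}\Big\}>\varepsilon m.\tag{18}
$$

The total probability of failure is $o(\varepsilon)$.

**Acceptance of the trial steps.** Put $\Phi(w)=\lambda TV(w)+\sum_i\ell(w_i-v_i)$. For all $x$ and $w$,

$$
|\phi(x)-\Phi(w)|\le\lambda TV(u^*)+5\lambda\sqrt m\,\|x-u^*-w\|.\tag{19}
$$

Consider a step $t=t_k>1$, so that $t\ge2$. Let $S$ and $H$ refer to the end of the preceding cycle, and put $d=z^k-w^k$. This vector is supported on the alive hulls, and $\Phi(w^{k+1})-\Phi(z^k)$ is a sum of separate contributions from them.

Since $S_{k+1}\le9S/8$, a tall singleton satisfies

$$
|w^k_i|\ge4H-3.42\,aS_k\ge3.42\,at.
$$

By (17), it moves toward zero without crossing it. The slope of $\Phi$ in this coordinate has size between $3.4\lambda$ and $3.42\lambda$. So each tall singleton contributes at most $-3.4^2\lambda a(t-1)$.

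Any other alive singleton contributes at most $3.42^2\lambda a(t-1)$. Each remaining pixel of an alive hull contributes at most $25\lambda a(t-1)$. By (a)–(c),

$$
\Phi(w^{k+1})-\Phi(z^k)\le-9\lambda a(t-1)n_H,\qquad\kappa\|d\|^2\le14\lambda a\,n_H.
$$

Since $\alpha\le\kappa/2$,

$$
\Phi(w^{k+1})-\Phi(z^k)+\alpha(t-1)\|d\|^2\le-2\lambda a(t-1)n_H\le-(t-1)\varepsilon^2m.
$$

Let $\tilde y=\mathcal D(\tilde x^k)$ and $\tilde d=\tilde y-\tilde x^k$. Both $d$ and $\tilde d$ have norm at most $5a\sqrt m$. By Proposition 7 and (19), passing to the actual quantities changes the left side by at most $C(t-1)\lambda e^{-J/10}m$, which is $o((t-1)\varepsilon^2m)$. Thus

$$
\phi(\tilde x^{k+1})\le\phi(\tilde y)-\alpha(t-1)\|\tilde d\|^2.
$$

Together with Proposition 3(1), this gives both tests in (3). By induction, Algorithm 1 accepts every trial step and $x^k=\tilde x^k$.

**The final error.** From now on let $H=aS_{k_*}\ge1/\varepsilon$ and $w^*=w^{k_*}$. By (a)–(c), $w^*$ has at most $1.2\,n_H\le\varepsilon m/5$ nonzero entries. Proposition 7 gives

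$$
\operatorname{err}(x^{k_*})\le\varepsilon/5+e^{-J/5}\le\varepsilon.
$$

With Proposition 3(3), this proves the first assertion.

**The lower bounds.** For $x$ as in the second assertion, Proposition 3(1) gives

$$
\|x-f\|_\infty\le\frac1{100\varepsilon}\le\frac H{100}.
$$

Every pixel counted in (18) then has error greater than $1$, so $\operatorname{err}(x)>\varepsilon$.

Put $w=x-u^*$. We compare $TV(w)$ with $TV(w^*)$ stencil by stencil.

First consider the three stencils at an alive singleton $i$. On them, $w^*$ has variation at most $(2+\sqrt2)(|v_i|-3.4H)$. On the same stencils, $w$ differs from $v_i\mathbf 1_{\{i\}}$ by at most $H/100+\sqrt\lambda\le H/50$ at each pixel. Its variation there is at least $(2+\sqrt2)|v_i|-H/5$. The difference is at least $11H$, and every tall singleton is alive by (17).

Next, $\|w-w^*\|_\infty\le6H$. The stencils meeting the pixels in (c) therefore change the comparison by at most $CH\cdot o(n_H)=o(m)$. On all remaining stencils, $\nabla w^*=0$. Hence

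$$
TV(w)-TV(w^*)\ge\Big(\frac{11}{2\pi}-o(1)\Big)m\ge m.
$$

The fidelity term of $w$ is nonnegative. By (18), that of $w^*$ is at most $m+1.2\,n_H\,\ell(5H)\le2m$. Thus $\Phi(w)-\Phi(w^*)\ge(\lambda-2)m$, and (19) completes the proof. ∎

**Corollary 10.** *Under the assumptions of Theorem 9, with probability at least $1-\varepsilon$, the numbers of iterations needed to reach $\operatorname{err}\le\varepsilon$ from $x^0=f$ satisfy the following.*

1. *If $\lambda=\varepsilon^{-\delta}$ with fixed $0<\delta<1$, IBDCA needs $O_\delta(\log^2(1/\varepsilon))$ iterations and DCA needs $\Omega(\varepsilon^{-(1-\delta)})$. In this case $J=O_\delta(\log^4(1/\varepsilon))$.*
2. *If $\lambda=\varepsilon^{-o(1)}$ within the range of Assumption 2, IBDCA needs at most $\exp(C(\log\log(1/\varepsilon))^2)$ iterations and DCA needs at least $\varepsilon^{-1+o(1)}$.*

*For any boosted method with steps at most $\bar t$, the lower bounds hold after division by $\bar t$.*

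*Proof.* In the first case $\nu=2+1/\delta$, so $P$ depends only on $\delta$. In the second case $\nu\le\Lambda$. Apply Theorem 9. ∎

**Remark 2.** The lower bound applies to the non-monotone method of [6] with bounded steps. It also applies to IBDCA with a fixed initial trial step, as used in [1]. A gain in order therefore requires trial steps that grow with the accuracy. The bound concerns the initialization $x^0=f$ of [1], and it does not apply to a start from a prefiltered image.

## 7 Conclusion

For strongly regularized Cauchy noise removal at high resolution, monotone boosting changes the order of the iteration count. With $\lambda=\varepsilon^{-\delta}$ and the noisy image as the initial point, DCA needs at least polynomially many iterations in $1/\varepsilon$, while IBDCA needs $O_\delta(\log^2(1/\varepsilon))$. The DC decomposition, the search direction and the acceptance tests are those of [1].

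Three questions remain open. The quasi-polynomial resolution in Assumption 3 comes from the Lipschitz estimate at the end of Proposition 7, and we do not know whether a polynomial resolution suffices for some step rule. We also do not know whether exact line search, or a self-adaptive rule such as that of [5], gives the same speed-up. Finally, the moderate regularization weights used in practice lie outside our analysis.
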